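\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\BSE}{\mathtt{BSE}}
\newcommand{\WBSE}{\mathtt{WBSE}}
\newcommand{\UO}{U_{\mathtt O}}
\newcommand{\UL}{U_{\mathtt L}}
\newcommand{\CL}{C_{\mathtt L}}
\newcommand{\nO}{n_{\mathtt O}}
\newcommand{\nL}{n_{\mathtt L}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Ot}{\tilde O}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Can a Budgeted Learner Be Manipulated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

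\begin{document}
\maketitle

\begin{abstract}
A learner with a budget plays a game for $T$ rounds against an optimizer with $\nO$ actions and private payoffs. Fikioris, Sivan, and Tardos showed that the learner can hold the optimizer to its Budgeted Stackelberg Equilibrium (BSE) value, up to an error of order $\sqrt{\nO}(\sqrt T+\nO)$. We ask how much of this error is unavoidable. Measured against the weak BSE, which is what the optimizer can secure by commitment, and over games whose best responses are unique on a dense set, the optimal error is
\[
\min\big\{\nO^{1/6}\sqrt T,\;T^{3/5}\big\},
\]
up to factors polynomial in $\log T$, the number of learner actions, and the inverse per-round budget. The upper bound also holds against the strong BSE in every game. It is attained by a budget-feasible learner with sublinear interval stochastic regret, which knows its own payoffs and is not computationally efficient. The dependence on $\nO$ is caused by the budget, and it grows with a second one: with two budgets, every learner can be made to concede $\tilde\Omega(\min\{\nO^{1/4}\sqrt T,T^{2/3}\})$, even above the strong BSE.

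For the upper bound, we approximate the optimizer's gain from above at many scales. For the lower bounds, the optimizer moves the learner's shadow price and spending rate along a random walk whose endpoint determines its payoffs.
\end{abstract}

\section{Introduction}

An agent that delegates its decisions to a learning algorithm becomes predictable, and a strategic opponent, the \emph{optimizer}, can plan against it. The usual measure of the resulting exposure is the optimizer's \emph{gain}: its total payoff minus what it would earn by committing to one mixed strategy and being best responded to. In unbudgeted games, learners with low swap regret keep this gain sublinear~\cite{DSS19,MMSS22}.

Fikioris, Sivan, and Tardos~\cite{FST26a,FST26b} extended this theory to learners whose total cost must stay below a budget $\rho T$. The commitment benchmark then comes in two versions:
\begin{itemize}
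\item The (strong) \emph{Budgeted Stackelberg Equilibrium} value $\BSE$ breaks the learner's ties in favor of the optimizer. The learner of~\cite{FST26b} concedes $\Ot(\sqrt{\nO}(\sqrt T+\nO))$ over $\BSE\cdot T$, where $\nO$ is the number of optimizer actions.
\item The \emph{weak} value $\WBSE\le\BSE$ breaks ties against the optimizer. It is what commitment guarantees against every learner with low stochastic regret and low overspending. The two values agree in generic games~\cite{FST26b}.
\end{itemize}
Here and below, $\Ot$ and $\tilde\Omega$ hide factors polynomial in $\log T$, $1/\rho$, and the number $\nL$ of learner actions.

The regret of that learner does not depend on $\nO$, whereas its manipulation bound becomes vacuous at $\nO=T^{2/3}$. Yet an optimizer that chooses a vector of prices or bids may well have more actions than there are rounds. This leads to our question:
\begin{quote}\itshape
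Does a budget force a learner to concede more to an optimizer with more actions? If so, exactly how much?
\end{quote}

\paragraph{Our results}
It does, and we determine the rate. Call a game \emph{regular} if the learner's best response is unique for a dense set of optimizer strategies. Generic games are regular~\cite{FST26b}.

\begin{theorem}[Informal version of Theorems~\ref{thm:main}, \ref{thm:lower}, and~\ref{thm:two}]\label{thm:intro}
Let $\mathcal R=\min\{\nO^{1/6}\sqrt T,\,T^{3/5}\}$. Suppose that the learner knows its own utilities and costs, but not the optimizer's payoffs.
\begin{enumerate}
\item \emph{Upper bound:} a budget-feasible learner holds every adaptive optimizer to $\BSE\cdot T+\Ot(\mathcal R)$, and to $\WBSE\cdot T+\Ot(\mathcal R)$ in regular games. Its regret is $\Ot(\mathcal R)$ on every interval of i.i.d.\ play.
\item \emph{Matching lower bound:} in a regular game with $\nL=O(\log^3T)$, against every learner some optimizer earns $\WBSE\cdot T+\tilde\Omega(\mathcal R)$.
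\item \emph{Two budgets are harder than one:} in a game with two budgets and $\nL=O(\log^3T)$, against every learner some optimizer earns $\BSE\cdot T+\tilde\Omega(\min\{\nO^{1/4}\sqrt T,\,T^{2/3}\})$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Setting & Benchmark & Optimizer's gain against the best learner\\
\hline
No budget, or fixed action costs (Remark~\ref{rem:nobudget}) & $\BSE$; $\WBSE$ if regular & $\Ot(\sqrt T)$\\
One budget, regular games & $\WBSE$ & $\tilde\Theta(\min\{\nO^{1/6}\sqrt T,T^{3/5}\})$\\
One budget & $\BSE$ & $\Ot(\min\{\nO^{1/6}\sqrt T,T^{3/5}\})$\\
Two budgets & $\BSE$ & $\tilde\Omega(\min\{\nO^{1/4}\sqrt T,T^{2/3}\})$\\
\hline
\end{tabular}
\caption{Worst-case manipulability as budgets are added.}\label{tab}
\end{table}

Table~\ref{tab} collects these rates. The upper bound involves no gap or condition number of the game. The lower bounds apply even to learners that observe the optimizer's actions and disregard both their regret and their budget, and they use an oblivious, piecewise-stationary optimizer.

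\subsection{Comparison With Response Calibration}

The learner of~\cite{FST26b} calibrates its forecasts of each individual utility-cost vector, conditionally on its own response. This is the source of its factor $\sqrt{\nO}$. We lower the exponent from $1/2$ to $1/6$, and our bound stays sublinear for every $\nO$. On the other hand, their learner runs in polynomial time and needs no knowledge of the game. Ours knows its own matrices and may take exponential time, so our result is about what is statistically possible. Their regret is $O(\sqrt T)$ for constantly many stationary intervals. Ours can be tuned to regret $\Ot(\sqrt T)$, with gain $\Ot(\min\{\nO^{1/3}\sqrt T,T^{3/4}\})$.

Our one-budget lower bound is for $\WBSE$ only (Remark~\ref{rem:strong}). We leave open whether the more generous benchmark $\BSE$ admits a faster rate with one budget, and whether our two-budget bound is tight.

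\subsection{Why Large Budgeted Games Are Hard: Three Challenges}

\paragraph{1.\ Best-response regions are not convex}
A binding budget leads the learner to mix two actions with some \emph{weight}, and gives money a \emph{price} (the dual multiplier). The environments that share a response form a convex set once the price is also fixed, but not in general. Discretizing both parameters to accuracy $\e$ creates $\e^{-2}$ buckets, which suggests a rate of only $T^{3/4}$.

\paragraph{2.\ The benchmark is unstable}
An action may be arbitrarily close to optimal for the learner, never exactly optimal, and very valuable to the optimizer. So accuracy cannot be measured in the learner's utility.

\paragraph{3.\ The optimizer can mix}
For a lower bound, we would like to hide an independent coin in each of many subgames. But the benchmark lets the optimizer commit to a mixture of subgames, which would pay as much as playing them in turn. The learner's best response must therefore change when subgames are mixed. The learner must also gain nothing by using that response when they are not.

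\subsection{Our Techniques}

\paragraph{Respond to a nearby point}
The learner moves each forecast slightly, to an \emph{anchor} far from all boundaries between best responses. Distances are relative to the game's own polytope, which resolves Challenge~2.

\paragraph{One-sided envelopes}
At accuracy $\delta$, we bound the optimizer's gain from above using $\Ot(\delta^{-3/2})$ affine functions: $\delta^{-1}$ for the price and $\delta^{-1/2}$ for the weight. These envelopes decrease as $\delta$ shrinks. Their increments are thus nonnegative and can be forecast with \emph{multiplicative} error. Scale $\delta$ then contributes about $\sqrt{\delta T\min\{\delta^{-3/2},\nO\}}$, and $\delta=\nO^{-2/3}$ gives the exponent $1/6$.

\paragraph{Prices detect mixing}
If the optimizer's action determines a price, the learner's best response maximizes the covariance between that price and its cost. We design the costs so that this covariance detects mixing. The optimizer's payoff is then the learner's overspending times the difference between a \emph{final} price and the current one. This is negative against a best response to a mixture, but has mean zero against every learner when the price follows a martingale. A second martingale treats the weight in the same way. Together they protect about $\delta^{-3/2}$ subgames, each hiding a coin that is tossed with probability $\delta$ per round.

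\subsection{Related Work}

\paragraph{Strategizing against learners}
This subject begins with~\cite{BMSW18,DSS19,MMSS22}; see~\cite{HPY23} for calibrated learners. Quantitative bounds on the optimizer's gain have been given in terms of gaps of the game~\cite{DSS19,LC24} or of its dimension~\cite{ACMMSS25}.

\paragraph{Learning under budget constraints}
Stochastic regret under a budget is the benchmark of bandits with knapsacks~\cite{BKS18}. The closest work to ours is~\cite{FST26b}. We take from it the model, the benchmarks, the forecast-and-respond template with a spending reserve, and the Lagrangian-calibration errors that control regret. A martingale value of money appears in the regret lower bound of~\cite{BLMSX26}, and revealing private payoffs along a martingale goes back to~\cite{AM95}.

\paragraph{Calibration and chaining}
Best responding to calibrated forecasts is due to~\cite{FV97}. Our forecaster is a standard use of defensive forecasting and minimax exponential weights~\cite{VTS05,LNPR22}. The envelopes draw on chaining with brackets~\cite{Oss87}, its online and offset versions~\cite{RS14,CGGG17}, and the approximation of convex functions by few affine pieces~\cite{Bro76}. Lemma~\ref{lem:anchor} uses a Remez-type estimate as in~\cite{BG73}, and Lemma~\ref{lem:detect} uses the large-margin embeddability of thresholds~\cite{FSSS03}. We prove the versions that we need.

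\section{Model and Definitions}

In each of $T$ rounds, the optimizer picks $i_t\in[\nO]$ and the learner simultaneously picks $j_t\in[\nL]$. The matrices $\UO,\UL,\CL\in[0,1]^{\nO\times\nL}$ give the optimizer's utility and the learner's utility and cost. The learner may spend $\rho T$ in total, where $\rho\in(0,1]$, and has a null action of cost $0$. The optimizer has no budget.

For $x\in\Delta_{\nO}$ let $z(x)=(x^\top\UL,x^\top\CL)$. Let $\mathcal Z=\{z(e_i):i\in[\nO]\}$ and $P=\conv\mathcal Z$. The learner knows $\mathcal Z$, $\rho$, and $T$, and observes $z_t=z(e_{i_t})$ after round $t$. It does not know $\UO$ and never observes the optimizer's payoffs.

\paragraph{Budgeted Stackelberg values}
For $z=(u,c)\in P$, let $\BR(z)$ be the set of maximizers of $u^\top y$ over $y\in\Delta_{\nL}$ with $c^\top y\le\rho$. Then
\[
\BSE=\sup_x\max_{y\in\BR(z(x))}x^\top\UO y,
\qquad
\WBSE=\sup_x\min_{y\in\BR(z(x))}x^\top\UO y .
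\]
With two budgets, $\BR$ has two cost constraints and the definitions are otherwise the same.

One quantity lets us treat both benchmarks together. Call $y$ \emph{stable} at $z$ if it is the value at $z$ of a continuous selection of $\BR$ on a neighborhood of $z$ in $P$. Let
\[
V=\sup\{x^\top\UO y:\ y\text{ is stable at }z(x)\}.
\]
Clearly $V\le\BSE$. In a regular game $V\le\WBSE$. Indeed, approach $x$ by strategies with a unique best response. These responses eventually coincide with the continuous selection, so they converge to $y$.

\paragraph{The optimizer's gain}
Define $g:P\times\Delta_{\nL}\to[-1,1]$ by
\[
g(z,y)=\max\{x^\top\UO y:\ z(x)=z\}-V .
\]
This function is concave in $z$, and it is convex and $1$-Lipschitz in $y$ for the $\ell_1$ norm. It satisfies $g(z,y)\le0$ when $y$ is stable at $z$, and $e_{i_t}^\top\UO y-V\le g(z_t,y)$ for all $y$.

\section{Non-manipulable Algorithm with Anchored Responses}

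This section explains how the learner responds to a forecast. Section~\ref{sec:env} describes what the forecasts must predict, and Section~\ref{sec:forecast} generates them. Fix a parameter $\e\in[T^{-1/2},1]$.

\paragraph{Types of best responses}
A point $z=(u,c)\in P$ has \emph{pure type} $j$ if $\rho-c_j\ge0$ and $u_j-u_k\ge0$ for all $k$. Its response is $y(z)=e_j$, and its price $\lambda(z)$ and weight $q(z)$ are $0$. For two actions $j,j'$ write
\[
A=u_{j'}-u_j,\qquad B=c_{j'}-c_j,\qquad Q_k=A\cdot(c_k-c_j)-B\cdot(u_k-u_j).
\]
The point has \emph{mixed type} $(j,j')$ if $\rho-c_j\ge0$, $c_{j'}-\rho>0$, $A\ge0$, and $Q_k\ge0$ for all $k$. Its price is $\lambda(z)=A/B$, its weight is $q(z)=(\rho-c_j)/B$, and its response is $y(z)=(1-q(z))e_j+q(z)e_{j'}$.

Every point has a type. If no utility-maximizing action costs at most $\rho$, take $j,j'$ to be the endpoints of the edge of the upper concave envelope of $\{(c_k,u_k)\}_k$ that lies immediately to the right of cost $\rho$. For either kind of type, $c^\top y(z)\le\rho$ and
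\begin{equation}\label{eq:kkt}
u^\top y(z)\ \ge\ u^\top y+\lambda(z)(\rho-c^\top y)\qquad\text{for all }y\in\Delta_{\nL}.
\end{equation}
Hence $y(z)\in\BR(z)$. Taking $y$ to be the null action shows that $\lambda(z)\le1/\rho$.

Let $\mathcal Q$ consist of the polynomials in all these defining inequalities, except those that vanish identically on $P$. They have degree at most $2$, and $|\mathcal Q|\le4\nL^3$. A point has its type \emph{strictly} if the defining polynomials of that type that lie in $\mathcal Q$ are positive there. The type then persists on a neighborhood in $P$, so $y(z)$ is stable at $z$.

\paragraph{Anchors}
Every point is close to one at which no polynomial of $\mathcal Q$ is about to change sign.

\begin{lemma}\label{lem:anchor}
There is $r\in[\e/\mathrm{poly}(\nL),\,\e/2]$ such that every $z_0\in P$ has an \emph{anchor} $p\in(1-\e)z_0+\e P$ with the following properties for all $z\in P$.
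\begin{enumerate}
\item[(a)] Every $Q\in\mathcal Q$ satisfies $|\nabla Q(p)^\top(z-p)|\le|Q(p)|/r$ and $|Q(z)|\le3|Q(p)|/r^2$. In particular, $Q(p)\ne0$.
\item[(b)] Every affine function $\ell$ that is nonnegative on $P$ satisfies $\ell(z)\le\ell(p)/r$.
\end{enumerate}
\end{lemma}

A random choice works, since a quadratic is rarely much smaller than its maximum.

\begin{proof}
Let $d=\dim P\le2\nL$; the case $d=0$ is trivial. Draw $w$ uniformly from $P$ and let $p=(1-\e)z_0+\e w$. For $Q\in\mathcal Q$, let $m_Q>0$ be the maximum of $|Q(p)|$ over $w\in P$, attained at $w^\star$.

Condition on the ray from $w^\star$ through $w$, and parametrize its intersection with $P$ by $\theta\in[0,1]$. Then $\theta$ has density $d\theta^{d-1}\le d$. For $\tau>0$, suppose that the set of $\theta$ with $|Q(p)|\le\tau m_Q$ has length $\mu>0$. It contains three points at mutual distances at least $\mu/2$. Lagrange interpolation at $\theta=0$ gives $m_Q\le12\tau m_Q/\mu^2$, so $\mu\le4\sqrt\tau$. Take $\tau=(64d\nL^3)^{-2}$. By a union bound, with probability at least $3/4$ we have $|Q(p)|\ge\tau m_Q$ for all $Q\in\mathcal Q$.

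The centroid $z_c$ of $P$ lies in $\frac1{d+1}z+\frac d{d+1}P$ for every $z\in P$ (Minkowski). With probability $(1-\frac1{2d})^d\ge\frac12$ we have $w\in\frac1{2d}z_c+(1-\frac1{2d})P$. In that case
\[
w\in\kappa z+(1-\kappa)P\quad\text{for all }z\in P,\qquad\text{where }\kappa=\tfrac1{2d(d+1)}.
\]
Fix $w$ in both events and set $r=\tau\kappa\e/8$. Property (b) follows from $p\in\e\kappa z+(1-\e\kappa)P$.

For (a), the display with $p$ in place of $z$ shows that $w+\theta(z-p)\in P$ for $\theta\in[0,\kappa]$. So the quadratic $\theta\mapsto Q(p+\theta(z-p))$ is bounded by $m_Q$ in absolute value on $[0,\e\kappa]$. Interpolating at the ends and the midpoint bounds its linear coefficient by $8m_Q/(\e\kappa)\le|Q(p)|/r$ and its leading coefficient by $8m_Q/(\e\kappa)^2\le|Q(p)|/r^2$. Evaluating at $\theta=1$ gives the second inequality.
\end{proof}

\paragraph{The algorithm}
Let $\mathcal F$ be a finite $\frac1{3T}$-net, in $\ell_1$, of the distributions on $\mathcal Z$. Its elements are the \emph{forecasts}. For $f\in\mathcal F$ with mean $\bar z(f)$, fix an anchor $p(f)$ of $\bar z(f)$. Fix one type for each anchor; by (a), the anchor has it strictly. Write $y(f)$ and $\lambda(f)$ for the response and price at $p(f)$.

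\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1: Anchored Best Responses.} In each round $t$:
\begin{itemize}
\item If past spending exceeds $t\rho-1$, play the null action.
\item Otherwise the round is \emph{active}. Obtain a distribution $F_t$ on $\mathcal F$ from the forecaster, draw $f\sim F_t$, play $j_t\sim y(f)$, and report $z_t$ to the forecaster.
\end{itemize}}}
\end{center}

\section{Envelopes of the Optimizer's Gain (Low Manipulability)}\label{sec:env}

We now bound the unknown function $g$ from above by functions from small families. Let $S\ge0$ be the least integer with $2^S\ge2^{13}(S+1)/r$, so $2^S=\Ot(1/\e)$. For $s=0,\dots,S$ let
\[
\eta_s=2^{s-S-1}.
\]
Note that $\eta_S=1/2$ and $\sum_s\eta_s\in[1/2,1]$.

\begin{theorem}\label{thm:env}
To every $\UO$ whose entries are multiples of $1/T$ one can assign functions $1=G_{-1}\ge G_0\ge\dots\ge G_S\ge g$ on $P\times\Delta_{\nL}$ such that, for all $f\in\mathcal F$,
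\begin{equation}\label{eq:env}
\eta_0+\sum_{s=0}^S\eta_s\,\E_{z\sim f}\,G_s(z,y(f))\ \le\ 5\e .
\end{equation}
As $\UO$ varies, $(G_0,\dots,G_s)$ takes at most $e^{H_s}$ values, where $H_s=\Ot(\min\{2^{3s/2},\nO\})$.
\end{theorem}

We work within one \emph{class} of anchors at a time. A class consists of the anchors of one pure type, or of the anchors of one mixed type that have $B\in[\beta,2\beta)$ for a given power of two $\beta$. Since $B=(\rho-c_j)+(c_{j'}-\rho)$, Lemma~\ref{lem:anchor}(a) shows that $B$ varies by a factor of at most $3/r^2$ among anchors of one type. So there are $\Ot(1)$ classes.

\subsection{Covering the Prices}

A mixture of anchors from one class may have a different type. The next lemma shows that the type survives if anchors with distant prices receive little mass.

\begin{lemma}\label{lem:price}
Every class $X$ has successively finer partitions $\Pi_0,\dots,\Pi_S$, with $|\Pi_s|=\Ot(2^s)$, satisfying the following. Let $Y_0\supseteq\dots\supseteq Y_S$ with $Y_s\in\Pi_s$, let $z^{(s)}\in\conv Y_s$, and let $\kappa_s\in[\frac12,2]$. Then
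\[
z^\circ=\frac{\sum_s\kappa_s\eta_sz^{(s)}}{\sum_s\kappa_s\eta_s}
\]
has the type of $X$ strictly.
\end{lemma}

Each $Q_k$ vanishes on the subspace $A=B=0$. As a result, its curvature between two anchors is bounded in proportion to their difference in price.

\begin{proof}
The affine defining inequalities are preserved by mixing. For a pure class, the trivial partitions therefore suffice. For a mixed class, we must show that $Q(z^\circ)>0$ for each of its quadratic forms $Q=Q_k\in\mathcal Q$. Write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form, and write $\hat z=z/B(z)$, so that $B(\hat z)=1$ and $A(\hat z)=\lambda(z)$.

Since $\nabla Q(p)^\top(p'-p)=2Q(p,p')-2Q(p)$, Lemma~\ref{lem:anchor}(a) gives $|Q(p,p')|\le Q(p)/r$ for $p,p'\in X$. Hence
\begin{equation}\label{eq:bilinear}
|Q(\hat p,\hat p')|\le2Q(\hat p)/r .
\end{equation}

\emph{The partitions.}
For a power of two $\Delta$, let $X_{Q,\Delta}=\{p\in X:\Delta/2<Q(\hat p)\le\Delta\}$. By Lemma~\ref{lem:anchor}(a), only $O(\log(1/r))$ of these sets are nonempty for each $Q$. Let $I_{Q,\Delta}$ be the smallest closed interval containing the prices of a nonempty $X_{Q,\Delta}$. Partition the real line into $2^s$ equal subintervals of $I_{Q,\Delta}$ and the two half-lines outside it; if $I_{Q,\Delta}$ is a point, leave it undivided. The common refinement over all $(Q,\Delta)$ has $\Ot(2^s)$ intervals. Let $\Pi_s$ group the anchors by the interval containing their price.

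\emph{The curvature.}
Fix $Q$ and the chain $Y_0\supseteq\dots\supseteq Y_S$. Let $\Delta$ be least such that $Y_S$ meets $X_{Q,\Delta}$. Then $Q(\hat p)>\Delta/2$ on $Y_S$, and prices in $Y_s$ differ by at most $2^{-s}|I_{Q,\Delta}|$. Let $p_-,p_+\in X_{Q,\Delta}$ attain the endpoints of $I_{Q,\Delta}$, and put $\zeta=\hat p_+-\hat p_-$.

For $p,p'\in Y_s$ and $h=\hat p-\hat p'$, there is $\theta$ with $|\theta|\le2^{-s}$ such that both $A$ and $B$ vanish at $h-\theta\zeta$. Thus $Q(h-\theta\zeta)=0$. By \eqref{eq:bilinear} applied at $p_\pm$, both $|Q(h,\zeta)|$ and $|Q(\zeta)|$ are at most $8\Delta/r$. Therefore
\begin{equation}\label{eq:curv}
Q(\hat p-\hat p')=2\theta Q(h,\zeta)-\theta^2Q(\zeta)\le24\cdot2^{-s}\Delta/r .
\end{equation}

\emph{The mixture.}
We can write $\hat z^\circ=\E\hat p$ for a random pair $(s,p)$ with $p\in Y_s$, where level $s$ has probability proportional to $\kappa_sB(z^{(s)})\eta_s$. This probability lies in $[\eta_s/8,16\eta_s]$. So level $S$ has probability at least $1/16$, and an independent copy $(s',p')$ satisfies $\E\,2^{-\min\{s,s'\}}\le2\,\E\,2^{-s}\le16(S+1)2^{-S}$. Both $p$ and $p'$ lie in $Y_{\min\{s,s'\}}$, and $Q>0$ on $X$. By \eqref{eq:curv} and the choice of $S$,
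\[
Q(\hat z^\circ)=\E\,Q(\hat p)-\tfrac12\E\,Q(\hat p-\hat p')\ \ge\ \frac\Delta{32}-\frac{192(S+1)\Delta}{2^Sr}\ >\ 0.\qedhere
\]
\end{proof}

\subsection{Covering the Weights}

A \emph{certificate} is a pair $(y,\ell)$, where $y\in\Delta_{\nL}$ and $\ell$ is affine with $g(\cdot,y)\le\ell\le2/r$ on $P$. Since $g$ is convex in $y$, a convex combination of certificates is a certificate.

Let $Y$ be a nonempty subset of a class, and let $y_a$ be the response of that class with weight $a$. For $a\in q(Y)$ define
\[
M_Y(a)=\max\{g(z,y_a):\ z\in\conv Y,\ q(z)=a\},
\]
where $q$ is always computed by the formula for the type of the class.

\begin{lemma}\label{lem:weight}
For $v\in[-1,1]$ and $\delta\in(0,\frac12]$, there is a set of $O(\delta^{-1/2}\log(1/\delta))$ certificates with the following property. For each $p\in Y$ with $M_Y(q(p))\le v$, some convex combination $(y,\ell)$ of them satisfies
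\[
\ell(p)+\|y-y(p)\|_1\le v+10\delta .
\]
\end{lemma}

Each weight has a certificate and a dual multiplier $\mu$. Interpolating between two weights causes an error only if $\mu$ \emph{decreases} from the first to the second. A greedy choice of weights then succeeds, however irregular $\mu$ is.

\begin{proof}
If $q(Y)$ has more than one element, rescale $q$ affinely so that its extreme values on $Y$ are $0$ and $1$. The map $a\mapsto y_a$ remains affine, with $\|y_a-y_b\|_1\le2|a-b|$. The function $h_a(z)=(q(z)-a)B(z)/\beta$ is affine in $z$; for a pure class set $h_a=0$.

The value $M_Y(a)$ is that of a linear program: maximize $x^\top\UO y_a-V$ over $x\in\Delta_{\nO}$ and distributions $\pi$ on $Y$, subject to $z(x)=\E_\pi p$ and $\E_\pi h_a(p)=0$. Dualizing these two constraints gives an affine $\ell_a$ and a number $\mu_a$ with
\begin{equation}\label{eq:dual}
\ell_a\ge g(\cdot,y_a)\ \text{ on }P,\qquad \ell_a\le M_Y(a)+\mu_ah_a\ \text{ on }Y .
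\end{equation}
An anchor $p\in Y$ of weight $a$ has $\ell_a(p)\le1$. So Lemma~\ref{lem:anchor}(b), applied to $\ell_a+1$, shows that $(y_a,\ell_a)$ is a certificate. If $q(Y)=\{a\}$, this one certificate suffices. Otherwise, evaluating \eqref{eq:dual} at anchors of weights $0$ and $1$ and using $\ell_a\ge-1$ gives
\begin{equation}\label{eq:mu}
a\mu_a\le2,\qquad(1-a)\mu_a\ge-2 .
\end{equation}
Let $W=\{a\in q(Y):M_Y(a)\le v\}$, a finite set.

\emph{Weights near the ends.}
If $W$ meets $[0,\delta]$, keep the certificate of the largest $a\in W\cap[0,\delta]$. An anchor with $q(p)\in W\cap[0,\delta]$ has $h_a(p)\in[-2\delta,0]$, and $\mu_a\ge-4$. So $\ell_a(p)\le v+8\delta$ and $\|y_a-y(p)\|_1\le2\delta$. The interval $[1-\delta,1]$ is symmetric.

\emph{The remaining weights.}
Cover them by $O(\log(1/\delta))$ intervals, each of the form $[2^{-i-1},2^{-i}]$ with $i\ge1$ or its mirror image about $1/2$. On such an interval $I$, \eqref{eq:mu} gives $|\mu_a|\le2/|I|$. Let $a_1=\min(W\cap I)$. Given $a_i$, let $b_i$ be the largest $b\in W\cap I$ with $b\ge a_i$ and $(b-a_i)(\mu_{a_i}-\mu_b)\le\delta$. Let $a_{i+1}$ be the next element of $W\cap I$ after $b_i$, if there is one. Keep the certificates of all the $a_i$ and $b_i$.

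By the choice of $b_i$ we have $(a_{i+1}-a_i)(\mu_{a_i}-\mu_{a_{i+1}})>\delta$. If there are $k+1$ blocks $[a_i,b_i]$, Cauchy--Schwarz and telescoping give
\[
k\sqrt\delta\ \le\ \sum_{i\le k}\sqrt{(a_{i+1}-a_i)(\mu_{a_i}-\mu_{a_{i+1}})}\ \le\ \sqrt{|I|\cdot4/|I|}=2 .
\]
This proves the bound on the number of certificates.

Finally, suppose that $q(p)=(1-\theta)a+\theta b$ for a block $[a,b]$ and $\theta\in[0,1]$. Then $y(p)=(1-\theta)y_a+\theta y_b$, and by \eqref{eq:dual},
\[
(1-\theta)\ell_a(p)+\theta\ell_b(p)\ \le\ v+\frac{B(p)}\beta\,\theta(1-\theta)(b-a)(\mu_a-\mu_b)\ \le\ v+\delta.\qedhere
\]
\end{proof}

\subsection{Building the Envelopes}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $\mathcal V=\{0\}\cup\{\pm2^{-i}:0\le i\le S\}$. The certificates of \emph{level $s$} are those given by Lemma~\ref{lem:weight} with $\delta=2^{-s-1}$, over all classes, all $Y\in\Pi_s$, and all $v\in\mathcal V$. There are $\Ot(2^{3s/2})$ certificates of level at most $s$.

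All certificates lie in a ball of radius $3/r$ for the norm $\|y\|_1+\max_P|\ell|$, in a space of dimension at most $3\nL+1$. Round each one to a fixed $1/T$-net of this ball, which has size $e^{\Ot(1)}$. Let $\mathcal C_s$ be the convex hull of the rounded certificates of level at most $s$, and define
\[
G_s(z,y)=\min\Big\{1,\ \tfrac1T+\min_{(y',\ell)\in\mathcal C_s}\big(\ell(z)+\|y-y'\|_1\big)\Big\}.
\]
These functions decrease in $s$ and are concave in $z$. They dominate $g$, because $g$ is $1$-Lipschitz in $y$ and the term $1/T$ pays for the rounding. The tuple $(G_0,\dots,G_s)$ is determined by $\Ot(2^{3s/2})$ net points and their levels. It is also determined by $\UO$, which takes at most $(T+1)^{\nO\nL}$ values. This gives the bound on $H_s$.

To prove \eqref{eq:env}, let $p=p(f)$ and $y=y(f)$. Let $Y_s\in\Pi_s$ contain $p$, and let $M_s=M_{Y_s}(q(p))$ be attained at $z^{(s)}$. Let $v_s$ be the least element of $\mathcal V$ that is at least $M_s$. Then $v_s\le\kappa_sM_s+2^{-S}$, where $\kappa_s=2$ if $M_s>0$ and $\kappa_s=1/2$ otherwise.

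The point $z^\circ$ of Lemma~\ref{lem:price} has the type of $p$ strictly. It has weight $q(p)$, since all the $z^{(s)}$ do and this is an affine condition. So $y$ is stable at $z^\circ$, and $g(z^\circ,y)\le0$. Concavity gives $\sum_s\kappa_s\eta_sM_s\le0$, and hence $\sum_s\eta_sv_s\le2^{-S}$.

Since $G_s(\cdot,y)$ is concave with values in $[-1,1]$, and $p\in(1-\e)\bar z(f)+\e P$,
\[
\E_{z\sim f}G_s(z,y)\ \le\ G_s(\bar z(f),y)\ \le\ G_s(p,y)+2\e\ \le\ v_s+5\cdot2^{-s}+\tfrac2T+2\e ,
\]
where the last step is Lemma~\ref{lem:weight}. So the left side of \eqref{eq:env} is at most $4(S+1)2^{-S}+2/T+2\e\le5\e$.
\end{proof}

\section{Calibration Against the Envelopes}\label{sec:forecast}

Call $\psi:\mathcal F\times\mathcal Z\to[-1,1]$ a \emph{test} if $\E_{z\sim f}\,e^{\psi(f,z)}\le1$ for all $f\in\mathcal F$. We use $S+2$ finite families of tests.

\paragraph{Envelope tests}
For $0\le s\le S$ and every increment $D=G_{s-1}-G_s$ that arises in Theorem~\ref{thm:env}, the family $\Phi_s$ contains
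\[
\psi(f,z)=\eta_s\big((1-\eta_s)\bar D(f)-D(z,y(f))\big),\qquad\text{where }\bar D(f)=\E_{z'\sim f}D(z',y(f)).
\]
This is a test. Indeed, $D\in[0,2]$ implies $e^{-\eta_sD}\le1-\eta_s(1-\eta_s)D$, so $\E_{z\sim f}\,e^{-\eta_sD}\le e^{-\eta_s(1-\eta_s)\bar D(f)}$.

\paragraph{Lagrangian tests}
Write $(\tilde u,\tilde c)=z-\bar z(f)$. The Lagrangian-calibration errors of~\cite{FST26b} are the $2\nL+2$ functions
\begin{equation}\label{eq:lagr}
\phi(f,z)\in\big\{\tilde u_j,\ \ \rho\lambda(f)\tilde c_j,\ \ \tilde u^\top y(f),\ \ \tilde c^\top y(f)\big\}.
\end{equation}
Each lies in $[-1,1]$ and has mean zero under $z\sim f$. By Hoeffding's lemma, the functions $\pm\phi/(2\sqrt T)-1/(8T)$ are tests. They form the family $\Phi_{-1}$.

\begin{lemma}\label{lem:forecast}
Let $\mathcal T_t$ be the set of active rounds up to $t$. There is a forecaster such that, for every sequence of outcomes, every $t$, every $s\in\{-1,\dots,S\}$, and every $\psi\in\Phi_s$,
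\[
\sum_{t'\in\mathcal T_t}\E_{f\sim F_{t'}}\psi(f,z_{t'})\ \le\ \ln|\Phi_s|+\ln(S+2)+1 .
\]
\end{lemma}

\begin{proof}
Give each $\psi\in\Phi_s$ initial mass $1/((S+2)|\Phi_s|)$. After each active round $t$, multiply its mass by $\exp(\E_{f\sim F_t}\psi(f,z_t))$. Let $\pi$ be the normalized masses before an active round, and consider the finite zero-sum game with payoff $\E_{\psi\sim\pi}e^{\psi(f,z)}$. Against any distribution of $z$, the nearest $f\in\mathcal F$ pays at most $1+e/(3T)\le1+1/T$. By the minimax theorem, some $F_t$ pays at most $1+1/T$ against every $z$, and the forecaster outputs it. By Jensen's inequality, the total mass grows by a factor of at most $1+1/T$. It therefore never exceeds $e$, and neither does the mass of any one test.
\end{proof}

In particular, for each error $\phi$ in \eqref{eq:lagr} and each $t$,
\begin{equation}\label{eq:Gamma}
\Big|\sum_{t'\in\mathcal T_t}\E_{f\sim F_{t'}}\phi(f,z_{t'})\Big|\le\Gamma,\qquad\text{where }\Gamma=\Ot(\sqrt T).
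\end{equation}

\subsection{Combining the Pieces: Main Guarantees}

\begin{theorem}\label{thm:main}
For $\e\in[T^{-1/2},1]$, Algorithm~1 with the forecaster of Lemma~\ref{lem:forecast} spends at most $\rho T$ and satisfies:
\begin{enumerate}
\item \textbf{Non-manipulability:} for every $\UO$ and every adaptive optimizer,
\[
\E\sum_{t=1}^T\UO[i_t,j_t]\ \le\ V\cdot T+\Ot\Big(\e T+\frac1\e\min\{\e^{-1/2},\nO^{1/3}\}\Big).
\]
Here $V\le\BSE$ always, and $V\le\WBSE$ in regular games.
\item \textbf{Low interval stochastic regret:} if $i_t\sim x$ independently of the past throughout an interval $\mathcal I$, and $y^\star\in\BR(z(x))$, then
\[
\E\sum_{t\in\mathcal I}\UL[i_t,j_t]\ \ge\ |\mathcal I|\cdot x^\top\UL y^\star-\Ot(\e T).
\]
\end{enumerate}
For $\e=\min\{\nO^{1/6}T^{-1/2},T^{-2/5}\}$, both errors are $\Ot(\min\{\nO^{1/6}\sqrt T,T^{3/5}\})$.
\end{theorem}

\begin{proof}
\emph{Spending.}
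By induction, the spending after round $t$ is at most $t\rho$. Suppose that there are $k\ge1$ inactive rounds, the last being $t$. The spending before round $t$ exceeds $t\rho-1$. On the other hand, $y(f)$ costs at most $\rho$ at $p(f)$, hence at most $\rho+\e$ at $\bar z(f)$. By \eqref{eq:Gamma}, that spending is at most $(t-k)(\rho+\e)+\Gamma+\max_{t'}|N_{t'}|$, where $N$ is the martingale of realized minus conditionally expected spending. Doob's inequality gives $\E\max_{t'}|N_{t'}|\le2\sqrt T$. So the expected number of inactive rounds is at most $(\e T+\Gamma+2\sqrt T+1)/\rho=\Ot(\e T)$. Each inactive round contributes at most $1$ to either error, so it remains to treat the active rounds $\mathcal T$.

\emph{Non-manipulability.}
Round the entries of $\UO$ up to multiples of $1/T$. This does not decrease the optimizer's payoff, and it increases $V\cdot T$ by at most $1$. Take the envelopes of Theorem~\ref{thm:env} and put $D_s=G_{s-1}-G_s$. Since $g\le G_S=1-\sum_sD_s$, Lemma~\ref{lem:forecast} gives
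\[
\sum_{t\in\mathcal T}\E_{f\sim F_t}\,g(z_t,y(f))\ \le\ \sum_{t\in\mathcal T}\E_{f\sim F_t}\Big[1-\sum_{s=0}^S(1-\eta_s)\bar D_s(f)\Big]+\sum_{s=0}^S\frac{H_s+\ln(S+2)+1}{\eta_s}.
\]
Because $\eta_{s+1}-\eta_s=\eta_s$ and $1-\eta_S=\eta_S$, summation by parts gives
\[
1-\sum_{s=0}^S(1-\eta_s)D_s=\eta_0+\sum_{s=0}^S\eta_sG_s .
\]
So each bracket is at most $5\e$ by \eqref{eq:env}. For the last sum, $\min\{a,b\}\le a^{2/3}b^{1/3}$ gives
\[
H_s/\eta_s=\Ot\big(2^S\min\{2^{s/2},\,\nO2^{-s}\}\big)\le\Ot\big(2^S\min\{2^{S/2},\,\nO^{1/3}\}\big),
\]
and $2^S=\Ot(1/\e)$. Given the past and $i_t$, the optimizer's expected payoff in an active round is at most $V+\E_{f\sim F_t}g(z_t,y(f))$. The first guarantee follows.

\emph{Regret.}
For $z=(u,c)$ let $J(f,z)=u^\top(y^\star-y(f))+\lambda(f)(\rho-c^\top y^\star)$. By \eqref{eq:kkt} we have $J(f,p(f))\le0$, so $J(f,\bar z(f))\le3\e/\rho$. The difference $J(f,z)-J(f,\bar z(f))$ is a fixed linear combination of the errors \eqref{eq:lagr}, with coefficients of total absolute value at most $3/\rho$. Hence
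\[
\sum_{t\in\mathcal I\cap\mathcal T}\E_{f\sim F_t}J(f,z_t)\le(3\e T+6\Gamma)/\rho .
\]
On $\mathcal I$, the second term of $J(f,z_t)$ has nonnegative conditional expectation, since $x^\top\CL y^\star\le\rho$. The first term is the regret.
\end{proof}

\begin{remark}\label{rem:nobudget}
Suppose that $\rho=1$, or that costs do not depend on the optimizer's action. Then the weight is constant on each class, and Lemma~\ref{lem:weight} needs only one certificate. So $H_s=\Ot(2^s)$, and $\e=T^{-1/2}$ gives gain $\Ot(\sqrt T)$ for every $\nO$. The lower bounds below must therefore use costs that the optimizer controls.
\end{remark}

\section{Lower Bounds and the Gain the Optimizer Can Force}

In this section a learner is any randomized strategy that knows $\UL$, $\CL$, and $T$ and observes the optimizer's past actions. It need not respect its budget.

\begin{theorem}\label{thm:lower}
Let $m=\min\{\nO,T^{3/5}\}$ exceed a sufficiently large constant. There are matrices $(\UL,\CL)$ of a regular game with $\rho=1/2$, at most $\nO$ optimizer actions, and $O(\log^3m)$ learner actions, with the following property. For every learner there are a matrix $\UO$ and an oblivious optimizer with
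\[
\E\sum_{t=1}^T\UO[i_t,j_t]\ \ge\ \WBSE\cdot T+\Omega\big(m^{1/6}\sqrt T/\log^3m\big).
\]
\end{theorem}

We build a family of payoff matrices that all have $\WBSE\le1/2$ (Section~\ref{sec:valid}). We then show that a random member earns more than $1/2$ per round against every learner (Section~\ref{sec:walk}).

\subsection{The Game}

We first need a few functions whose covariances with a random variable detect its spread. The variance is too weak for this purpose, because it is quadratic in the spread.

\begin{lemma}\label{lem:detect}
Let $\Lambda\subset\mathbb R$ satisfy $2|\Lambda|\le2^D$. There is a set $\mathcal B$ of $O(D^3)$ functions $\Lambda\to\{\pm1\}$ such that every $\Lambda$-valued random variable $v$ satisfies
\[
\max_{\beta\in\mathcal B}\Cov(v,\beta(v))\ \ge\ \frac{\E|v-\E v|}{2D}.
\]
\end{lemma}

\begin{proof}
Label the points of $\Lambda$ in increasing order by $0,2,4,\dots$, and write integers below $2^D$ as $D$-bit strings, most significant bit first. Draw $l\in[D]$ uniformly, and draw an independent uniform sign $\omega(\cdot)$ for each $l$-bit string. For a point $v$ with label $a$, and for an odd integer $k<2^D$, put
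\[
\beta(v)=\omega(a_1,\dots,a_l),\qquad\beta'(k)=(-1)^{k_l}\,\omega(k_1,\dots,k_{l-1},1-k_l).
\]
Given $l$, the product has mean zero unless $l$ is the first position at which $a$ and $k$ differ. So $\E[\beta'(k)\beta(v)]=\mathrm{sign}(a-k)/D$. By Hoeffding's inequality and a union bound over at most $4^D$ pairs, there are $O(D^3)$ samples of $(\beta,\beta')$ whose average product $\chi(k,v)$ is within $1/(2D)$ of this mean for all $k,v$. Let $\mathcal B$ contain the sampled $\beta$ and their negatives.

Let $k$ be one more than the label of the largest point of $\Lambda$ that is at most $\E v$. Then $\E[(v-\E v)\chi(k,v)]\ge\E|v-\E v|/(2D)$. The left side is an average of covariances $\Cov(v,\beta(v))$ with $\beta\in\mathcal B$.
\end{proof}

\paragraph{Parameters}
Let $R=\lfloor m^{1/3}/3\rfloor$, $\delta=R^{-2}$, $D=\lceil\log_2(9R^3)\rceil$, and $N=\lfloor R^3/(16000D^2)\rfloor$. Set
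\begin{equation}\label{eq:params}
L=\Big\lceil\frac TN\Big\rceil,\qquad\gamma=\frac1{10\sqrt{\delta L}},\qquad\alpha=\frac1{64D^2},\qquad\tau=\frac{\alpha\delta\gamma}2 .
\end{equation}
Since $R^5\le T$, we have $1/\delta\le L\le2T/N$, and hence $\gamma\le1/10$.

\paragraph{The optimizer's actions}
Let $\Lambda=\delta\mathbb Z\cap[-1,1]$. A \emph{cell} is a pair $(v,w)$ with $v\in\Lambda$ and $w\in\sqrt\delta\,\mathbb Z\cap[-1,1]$. An optimizer action is a cell together with a \emph{signal} $\xi\in\{-1,0,1\}$. There are at most $9R^3$ cells, hence at most $27R^3\le\nO$ actions. Give the cells distinct labels $(h_1,\dots,h_D)\in\{\pm1\}^D$, and let $\mathcal H=\{\pm1,\pm h_1,\dots,\pm h_D\}$, a set of functions of the cell. Take $\mathcal B$ from Lemma~\ref{lem:detect}.

\paragraph{The learner's actions}
The null action has utility and cost $0$. Every other action consists of a \emph{mode} from Table~\ref{tab:modes} and an \emph{intensity} $e\in\{\pm1\}$. Each mode has a \emph{load} $b$ and a \emph{bonus} $a$, which are functions of the optimizer's action. With $o=2e+b$, the scaled overspending, the learner's matrices are
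\[
\CL=\frac12+\frac o8,\qquad\UL=\frac14+\frac{2+v}8\,\CL+\frac a{64}.
\]
All entries lie in $[0,1]$, because $|b|\le1$ and $|a|\le2$.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Mode & Load $b$ & Bonus $a$ & Optimizer's gain $G$\\
\hline
guess $\nu\in\{\pm1\}$ & $w/(4D)$ & $\tau\nu\xi$ & $-\tau+\alpha(\sigma_{v,w}-\nu)\xi+o\cdot(w^\star-w)$\\
spread $\beta\in\mathcal B$ & $\beta(v)$ & $-2\tau$ & $\tau+o\cdot(v^\star-v)$\\
audit $h\in\mathcal H$ & $0$ & $(|\xi|-\delta)h-3\tau$ & $\tau-(|\xi|-\delta)h$\\
\hline
\end{tabular}
\caption{The learner's modes against the optimizer's action $(v,w,\xi)$.}\label{tab:modes}
\end{table}

\paragraph{The optimizer's payoffs}
The optimizer's private information is a cell $(v^\star,w^\star)$ and a sign $\sigma_{v,w}\in\{\pm1\}$ for every cell. Its matrix is $\UO=\frac12+G/16$, where $G$ is given by Table~\ref{tab:modes} and equals $\tau$ on the null action. Note that $|G|\le8$, and that $\UL,\CL$ do not depend on the private information.

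\paragraph{Best responses}
Fix a mixed strategy $x$, and take expectations over $(v,w,\xi)\sim x$. Define the \emph{score} of a mode as
\[
\Cov(v,b)+\E a .
\]
At the price $\lambda=(2+\E v)/8>0$, both actions of a mode have $\E[\UL-\lambda\CL]=\frac14+\mathrm{score}/64>0$, while the null action has $0$. Every mode has exactly one mixture of its two actions that costs $\rho$, namely the one with $\E o=0$. Call it the mode's \emph{balanced} mixture. By complementary slackness, the best responses are exactly the mixtures that use only top-scoring modes and cost exactly $\rho$.

Scores are polynomials in $x$. If several modes have the same score for all $x$, keep only one of them; a mode that is top-scoring among those kept is then top-scoring among all. The remaining modes tie only on a nowhere dense set, so the game is regular.

\subsection{Commitment Gains Nothing}\label{sec:valid}

\begin{lemma}\label{lem:valid}
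For all private information and all $x$, the balanced mixture $y$ of any top-scoring mode satisfies $x^\top Gy\le0$. Consequently $\WBSE\le1/2$.
\end{lemma}

Spread modes punish mixing over $v$, and the last term in the gain of a guess mode punishes mixing over $w$. Audit modes force the nonzero signals to be rare and to be distributed like the cells. So when a guess mode wins, the signals can be treated as coming from one cell, and the learner guesses their average sign.

\begin{proof}
Let $\Psi=\max_{\beta\in\mathcal B}\Cov(v,\beta(v))$ and $\Xi=\max_{h\in\mathcal H}\E[(|\xi|-\delta)h]$. By Lemma~\ref{lem:detect}, $|\Cov(v,w)|\le\E|v-\E v|\le2D\Psi$. So the best guess score lies in $[-\Psi/2,\ \Psi/2+\tau]$. The best spread score is $\Psi-2\tau$, and the best audit score is $\Xi-3\tau$. For a balanced mixture, $\E o=0$ gives
\begin{equation}\label{eq:cov}
\E[o\cdot(v^\star-v)]=-\Cov(b,v),\qquad\E[o\cdot(w^\star-w)]=-\Cov(b,w).
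\end{equation}

If the mode is a spread mode, then $\Psi-2\tau\ge-\Psi/2$, so $x^\top Gy=\tau-\Psi\le0$.

If it is an audit mode, then $\Xi-3\tau\ge\Psi-2\tau\ge-2\tau$, so $x^\top Gy=\tau-\Xi\le0$.

If it is the guess mode $\nu$, then $\nu\,\E\xi=|\E\xi|$. Comparing scores gives $\Psi\le6\tau$ and $\Xi\le7\tau$. Call the most likely cell under $x$ the \emph{main} cell. The probability of missing it is at most the probability that two independent draws have different cells. By the grid spacings,
\begin{equation}\label{eq:miss}
\Pr[\text{not main}]\ \le\ \frac{2\,\E|v-\E v|+2\Var(w)}\delta\ \le\ \frac{4D\Psi+2\Var(w)}\delta .
\end{equation}
Let $d\le D$ be the Hamming distance between the labels of the drawn cell and the main cell. It is half the sum of $2D$ members of $\mathcal H$, so $\E[(|\xi|-\delta)d]\le D\Xi$. Therefore
\begin{equation}\label{eq:stray}
\Pr[\xi\ne0,\text{ not main}]\ \le\ \E[|\xi|d]\ \le\ D\Xi+\delta D\Pr[\text{not main}]\ \le\ 31D^2\tau+2D\Var(w).
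\end{equation}
The sign $\sigma^\circ$ of the main cell satisfies $(\sigma^\circ-\nu)\E\xi\le0$. So $\E[(\sigma_{v,w}-\nu)\xi]$ is at most twice the probability in \eqref{eq:stray}. With \eqref{eq:cov},
\[
x^\top Gy\ \le\ -\tau+\frac{62D^2\tau+4D\Var(w)}{64D^2}-\frac{\Var(w)}{4D}\ \le\ 0.\qedhere
\]
\end{proof}

\subsection{A Random Walk Beats Every Learner}\label{sec:walk}

\begin{lemma}\label{lem:walk}
There is a cell-valued martingale $(v_k,w_k)_{k=1}^N$ such that, for each $k$, the cell $(v_k,w_k)$ equals an earlier one with probability at most $1/10$.
\end{lemma}

\begin{proof}
Start two independent simple random walks at $0$. Between consecutive indices, $v$ takes $K=400RD^2$ steps of size $\delta$. After every $R$-th index, $w$ takes one step of size $1/R$. Stop each walk when it reaches $\pm1$. The unstopped walks have final variances at most $NK\delta^2\le1/40$ and $N/R^3\le1/40$. By Kolmogorov's inequality, some walk is stopped with probability at most $1/20$.

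A simple random walk is at its start after $j$ steps with probability at most $(j+1)^{-1/2}$. So the unstopped positions at two indices $i$ apart coincide with probability at most
\[
(Ki)^{-1/2}\,(\lfloor i/R\rfloor+1)^{-1/2}\ \le\ \frac{\sqrt{R/K}}i=\frac1{20Di}.
\]
The sum over $i\le N$ is at most $(1+\ln N)/(20D)\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the martingale, set $(v^\star,w^\star)=(v_N,w_N)$, and draw the signs $\sigma$ uniformly and independently. Split the horizon into at most $N$ phases of length $L$, the last possibly shorter. Throughout phase $k$ the optimizer uses the cell $(v_k,w_k)$. Write $\sigma_t$ for the sign of the cell used in round $t$. The signals are drawn independently with
\[
\Pr[\xi_t=0]=1-\delta,\qquad\Pr[\xi_t=\pm\sigma_t]=\delta(1\pm\gamma)/2 .
\]

Fix a round $t$ in phase $k$. Let $\nu_t$ be the learner's guess if it plays a guess mode, and $0$ otherwise. Condition on the martingale up to index $k$, all signs, all earlier signals, and the learner's action. This determines $o$. Since the later steps of the walks are independent of all these, $v^\star-v_k$ and $w^\star-w_k$ have conditional mean zero. Also $|\xi_t|-\delta$ has conditional mean zero, and $\xi_t$ has conditional mean $\delta\gamma\sigma_t$. Using $\alpha\delta\gamma=2\tau$ in each row of Table~\ref{tab:modes},
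\[
\E\,G[i_t,j_t]=\tau-2\tau\,\E[\nu_t\sigma_t].
\]

Now condition on a path of the martingale for which the $k$-th cell is new, and on the signs of all other cells. The learner's observations depend on $\sigma_t$ only through fewer than $L$ signals. Each signal contributes Kullback--Leibler divergence $\delta\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\delta\gamma^2$ between the two values of $\sigma_t$. The conditional mean of $\nu_t\sigma_t$ is at most the total variation distance, which by Pinsker's inequality is at most $\sqrt{3L\delta\gamma^2/2}<1/8$. With Lemma~\ref{lem:walk}, $\E[\nu_t\sigma_t]\le\frac18+\frac1{10}\le\frac14$. So $\E\,G[i_t,j_t]\ge\tau/2$ in every round.

Some realization of the martingale and the signs does at least as well as the average. It fixes a matrix $\UO$ and an oblivious optimizer that earns at least $T/2+\tau T/32$ in expectation. Lemma~\ref{lem:valid} gives $\WBSE\le1/2$, and
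\begin{equation}\label{eq:total}
\tau T=\frac{T\sqrt{\delta/L}}{1280D^2}=\Omega\Big(\frac{\sqrt{\delta NT}}{D^2}\Big).
\end{equation}
Since $\delta N=\Omega(R/D^2)$, this is $\Omega(m^{1/6}\sqrt T/\log^3m)$.
\end{proof}

\begin{remark}\label{rem:strong}
When a guess mode ties with a spread mode, a best response may underspend in one and overspend in the other. Then \eqref{eq:cov} fails for the individual modes. This is why Lemma~\ref{lem:valid} does not bound $\BSE$.
\end{remark}

\subsection{Two Budgets Are Harder Than One}

A second budget provides a second price. This allows spacing $\delta$ in both coordinates of the cell. It also lets all modes share the same overspending term, which removes the obstacle in Remark~\ref{rem:strong}.

\begin{theorem}\label{thm:two}
Let $m=\min\{\nO,T^{2/3}\}$ exceed a sufficiently large constant. There are learner matrices with two budgets of rate $1/2$, at most $\nO$ optimizer actions, and $O(\log^3m)$ learner actions, with the following property. For every learner there are a matrix $\UO$ and an oblivious optimizer with
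\[
\E\sum_{t=1}^T\UO[i_t,j_t]\ \ge\ \BSE\cdot T+\Omega\big(m^{1/4}\sqrt T/\log^3m\big).
\]
\end{theorem}

\begin{proof}
\emph{The game.}
Let $R=\lfloor\sqrt{m/27}\rfloor$, $\delta=1/R$, $D=\lceil\log_2(9R^2)\rceil$, and $N=\lfloor R^2/(800D)\rfloor$, and define the other parameters by \eqref{eq:params}. Since $R^3\le T$, again $1/\delta\le L\le2T/N$. Cells are now pairs $(v_1,v_2)\in\Lambda^2$, where $\Lambda=\delta\mathbb Z\cap[-1,1]$. There are at most $27R^2\le\nO$ optimizer actions.

A non-null learner action is a mode with two intensities $e_1,e_2\in\{\pm1\}$, and a mode has two loads $b_1,b_2$. Guess and audit modes have zero loads. There is a spread mode for each $\iota\in\{1,2\}$ and $\beta\in\mathcal B$, with $b_\iota=\beta(v_\iota)$ and the other load zero. Bonuses are as in Table~\ref{tab:modes}. With $o_\iota=2e_\iota+b_\iota$, put
\[
\CL^\iota=\frac12+\frac{o_\iota}8,\qquad\UL=\frac14+\sum_{\iota=1}^2\frac{2+v_\iota}8\,\CL^\iota+\frac a{64}.
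\]
Let $G^0$ be the gain in Table~\ref{tab:modes} with the terms containing $o$ deleted. For every mode, set $G=G^0+\sum_\iota o_\iota(v_\iota^\star-v_\iota)$. Keep $G=\tau$ on the null action, and let $\UO=\frac12+G/32$. All entries lie in $[0,1]$.

\emph{The benchmark.}
The score of a mode is now $\sum_\iota\Cov(v_\iota,b_\iota)+\E a$. Using the prices $(2+\E v_\iota)/8$ as before, every best response $y$ uses only top-scoring modes and has $\E o_1=\E o_2=0$. Hence $x^\top Gy$ is an average, over top-scoring modes, of
\[
\E\,G^0-\sum_\iota\Cov(v_\iota,b_\iota).
\]
Let $\Psi=\max_{\iota,\beta}\Cov(v_\iota,\beta(v_\iota))$, and define $\Xi$ as before. The best guess score lies in $[0,\tau]$. For a top-scoring spread or audit mode, the displayed quantity is $\tau-\Psi\le0$ or $\tau-\Xi\le0$, respectively.

For a top-scoring guess mode, $\Psi\le3\tau$ and $\Xi\le4\tau$. In place of \eqref{eq:miss} we have $\Pr[\text{not main}]\le8D\Psi/\delta$. So the probability in \eqref{eq:stray} is at most $28D^2\tau$, and $\E\,G^0\le-\tau+56\alpha D^2\tau\le0$. Thus $x^\top Gy\le0$ for \emph{every} best response, and $\BSE\le1/2$.

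\emph{The walk.}
Let each coordinate take $K=20D$ independent steps of size $\delta$ between indices, stopped at $\pm1$. Each unstopped walk has final variance at most $NK\delta^2\le1/40$. The unstopped positions at indices $i$ apart coincide with probability at most $1/(Ki)=1/(20Di)$. So the conclusion of Lemma~\ref{lem:walk} holds. The proof of Theorem~\ref{thm:lower} again gives $\E\,G[i_t,j_t]\ge\tau/2$ in every round, and hence a gain of at least $\tau T/64$. Since $\delta N=\Omega(R/D)$, \eqref{eq:total} completes the proof.
\end{proof}

\section*{AI Disclosure}

The question, constructions, proofs, and text of this paper were produced by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\end{document}
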